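# Inherently Sequential Learning in a Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether gradient descent can be parallelized across its steps determines the cost of test-time training layers, whose hidden state is a small network trained on the context. For a one-layer linear model it can. We prove that one hidden layer is an obstruction, even with a single neuron and no activation function. Online gradient descent on a two-layer linear network executes any Boolean program written into its training data. This holds at every width, for every sufficiently small learning rate, from every bounded nondegenerate initialization, and at logarithmic precision. Predicting the output is therefore P-complete after one pass over the data and PSPACE-complete after many passes. We also prove an unconditional communication lower bound for sequences split across devices. Finally, we identify what controls parallel time: $T$ steps of size $\eta$ with bounded weights can be evaluated in depth $\tilde O(1+\eta T)$, and they can simulate any circuit with $\tilde\Omega(\eta T)$ gates.

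## 1 Introduction

Online gradient descent on a one-layer linear model, known as the delta rule, does not have to be run one step at a time. Each update is an affine map of the weights, and affine maps can be composed in parallel. This is what makes sequence models based on the delta rule practical (Schlag et al., 2021; Yang et al., 2024). Test-time training layers replace the one-layer model by a deeper network (Sun et al., 2024; Behrouz et al., 2025). Their updates are not affine, and they are parallelized by freezing gradients within chunks or by fixed-point iteration (Loo et al., 2026).

It has remained unclear whether a better algorithm could give these layers the guarantees of the delta rule. The known hardness results for online gradient descent concern the hinge loss and the ReLU, whose kinks provide a ready-made threshold (Chatziafratis et al., 2019). To our knowledge, the question was open for networks with smooth activations and the squared loss. It was open even for the two-layer linear network, which represents exactly the same functions as the one-layer model. We settle it in the worst case over the data:

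- We show that training a two-layer linear network executes arbitrary Boolean programs for an unlimited time. The same data work for all widths and all admissible initializations.
- We deduce that prediction is P-complete for one pass and PSPACE-complete for many passes. The simulation extends to tanh, GELU and SiLU networks.
- Without any complexity assumption, we show that $k$ devices holding consecutive chunks need $\Omega(k)$ rounds of short messages.
- We show that the total training time $\eta T$ measures the sequential work, up to logarithmic factors.

Section 2 and Appendix A discuss earlier work. Section 3 presents the simulation and its mechanisms, and Section 4 gives the complexity results. The proofs are in Appendix B.

## 2 Related Work

**Computational power of gradient descent.** The closest work is Chatziafratis et al. (2019). They encode polynomial-space computations in online gradient descent for soft-margin support vector machines and for ReLU networks. Abbe and Sandon (2020) design networks on which stochastic gradient descent emulates a given learning algorithm. Our model has no kink and no designed architecture. It is a fully connected linear network, and its initialization may be random and unknown.

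**Linear networks.** The dynamics of linear networks can often be solved exactly (Saxe et al., 2014). Xu and Ziyin (2025) solve gradient flow on one-dimensional data for any width and initialization. They pass to the sum and the difference of the two layers, which keep their directions and have a conserved product. We use these coordinates throughout. We also use the fact that finite steps shrink this product, which is analyzed by Beneventano and Woodworth (2025). Those works keep the input direction fixed, whereas we switch between directions.

## 3 A Programmable Model

### 3.1 Problem Setting and Simulation

Consider the network $f(x)=u^TWx$ of width $d$, with $u\in\mathbb R^d$. Write $w_i=We_i$ for the columns of $W$. One step of online gradient descent on the loss $\frac12(f(x)-y)^2$ is

$$u'=u-\eta\,(f(x)-y)\,Wx,\qquad W'=W-\eta\,(f(x)-y)\,ux^T.\tag{1}$$

In a **$\zeta$-run**, $u$ and every column of $W$ may be displaced after each step by arbitrary vectors of norm at most $\zeta$. This covers rounding errors. All inputs in our constructions are unit vectors with at most three nonzero entries.

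For such an input $x$, set $w=Wx$ and

$$p=\frac{u+w}2,\quad q=\frac{u-w}2,\quad P=\|p\|^2,\quad Q=\|q\|^2,\quad m=P-Q,\quad s=P+Q.$$

Then $m=f(x)$ and $s^2=m^2+4PQ$.

**Proposition 1.** *A step on $(x,y)$ leaves $W(I-xx^T)$ unchanged. With $\rho=\eta(m-y)$, it gives*

$$p'=(1-\rho)p,\qquad q'=(1+\rho)q,\tag{2}$$

$$P'Q'=(1-\rho^2)^2PQ,\qquad m'=m-\rho(2s-\rho m),\qquad s'=(1+\rho^2)s-2\rho m.\tag{3}$$

*Suppose that $\|u\|,\|w\|\le B$ initially, that all labels satisfy $|y|\le B^2$, and that $\eta\le 1/(12B^2)$. Then along any sequence of steps on $x$ we have $s\le3B^2$ and $|\rho|\le1/4$. Each step multiplies its residual $m-y$ by a factor in*

$$[\,1-3\eta s,\ 1-\eta s\,]\subset[1/4,1].\tag{4}$$

*These bounds also hold for the exact part of each step of a $\zeta$-run, provided that $\zeta$ times the length of the run is small enough in terms of $B$.*

A **program** on $n$ bits is a finite or infinite sequence of gates $b_l\leftarrow\mathrm{NAND}(b_i,b_j)$. Bits take the values $+1$ (true) and $-1$ (false), and all start at $+1$. We use input dimension $n+6$. The column $w_0$ is a reference, $w_1,\dots,w_n$ store the bits, and five columns are work space.

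**Theorem 1.** *For every $B\ge1$ there are $\eta_0,C>0$ such that the following holds for all $0<\eta\le\eta_0$ and $n\ge2$.*

*1. (**Data**) There is a prefix of at most $Cn\eta^{-2}\log n$ examples. For the $t$-th gate of a program there is a block of at most $C\eta^{-2}\log n$ examples, which depends only on the gate and on $t\bmod n$. All labels lie in $\{-1,\frac12,1\}$.*

*2. (**Simulation**) Take any width and any initialization in which $u$ and all columns have norm at most $B$, and $\|w_0\|\ge1/B$. Take any $\zeta$-run with $\zeta\le\eta^2/(Cn^3)$ on the prefix followed by the blocks of a program. Then $u$ and all columns always have norm at most $C$. After each block,*

$$|f(e_i)-b_i|\le0.1\qquad(i=1,\dots,n),$$

*where $b_1,\dots,b_n$ are the current bits of the program.*

*The prefix can be omitted if initially $u=0$ and all columns equal the same unit vector.*

**Remark.** The width may be $1$. Independent $\mathcal N(0,1/d)$ weights satisfy the hypothesis with $B=2$ and probability $1-O(n)e^{-\Omega(d)}$. The tolerance $\zeta$ does not depend on the length of the program. The theorem also covers mini-batches with averaged gradients, since each batch can be filled with copies of one example.

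### 3.2 Computing by Erasing and Normalizing

By (2), training on one input rescales $p$ and $q$ without turning them. If the label alternates between two values, the residual cannot stay small, so (3) drives $PQ$ to zero. The labels decide whether $p$ survives. This gives two operations:

- $\mathrm{Erase}(x)$ presents $x$ with the labels $1,-1$, repeated $L$ times.
- $\mathrm{Norm}(x)$ presents $x$ with the labels $1,\frac12$, repeated $L$ times, and then $L$ more times with the label $1$.

Write $\mathsf N(z)=z/\|z\|$.

**Proposition 2.** *For every $B\ge1$ there are $\eta_0,C>0$ with the following property. Let $\eta\le\eta_0$, $0<\epsilon\le1/2$, $L=\lceil C\eta^{-2}\log(1/\epsilon)\rceil$ and $\zeta\le\epsilon^2/(CL)$. Start a $\zeta$-run from $\|u\|,\|w\|\le B$.*

*1. After $\mathrm{Erase}(x)$, both $u$ and $w$ have norm at most $\epsilon$.*

*2. If initially $\|u+w\|\ge1/B$, then after $\mathrm{Norm}(x)$ both $u$ and $w$ are within $\epsilon$ of the initial value of $\mathsf N(u+w)$.*

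The second layer takes part in every operation, so it acts as a register that carries values between columns. Combining the two operations, we can replace any column by a normalized linear combination of three columns. If bits are stored as $w_i=b_iw_0$ with $\|w_0\|=1$, then

$$\mathsf N(w_0-w_i-w_j)=\mathrm{NAND}(b_i,b_j)\,w_0.\tag{5}$$

### 3.3 Correcting Errors by Realigning

In a wide network, (5) can amplify errors orthogonal to $w_0$. They must be removed without knowing the stored bit. Let $v$ be a unit vector and let $w=bv+z+O(\|z\|^2)$, with $b=\pm1$ and $z\perp v$ small. Then

$$h_\pm:=\mathsf N(2v\pm w)=v\pm\frac{z}{2\pm b}+O(\|z\|^2).$$

For both values of $b$, this gives $h_+-h_-=\frac43z+O(\|z\|^2)$. Therefore

$$\mathsf N(4w-3h_++3h_-)=bv+O(\|z\|^2).\tag{6}$$

Three normalized combinations thus square the error. Repeating this repair lets the computation continue indefinitely at fixed precision.

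### 3.4 Where does the nonlinearity come from?

The threshold comes from the saddle point at the origin. Near it, a positive label amplifies $u+w$, and the amplification stops when the label is fitted. At width one, the result is the sign of $u+w$. A one-layer model has no such saddle. The mechanism does not need unstable learning rates: by (4), no step increases the loss on its own example.

## 4 Complexity of Training

Table 1 compares the two depths. Its one-layer column refers to approximating the exact prediction. For unit inputs and $\eta\le1$, the one-layer updates are nonexpansive affine maps. They can be composed along a balanced tree, raised to a power by repeated squaring, or broadcast as one map per chunk.

| | one layer | two layers |
|---|---|---|
| one pass | in NC | P-complete |
| number of passes given in binary | in P | PSPACE-complete |
| rounds of short messages among $k$ devices | $1$ | $\Theta(k)$ |

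Table 1: The cost of predicting the outcome of online gradient descent on a linear network. NC is the class of problems solvable in polylogarithmic depth with polynomial work.

**Definition 1.** Fix the width and a rational learning rate. An instance of *One-Pass* consists of initial weights, a list of examples and a query, all in a common binary fixed-point format. We run (1) and round the weights to this format after each step, saturating on overflow. The question is whether the final prediction on the query is positive. In *Many-Pass*, the list is repeated a number of times that is given in binary.

**Corollary 1.** *For every width and every sufficiently small rational $\eta>0$, One-Pass is P-complete under logarithmic-space reductions, and Many-Pass is PSPACE-complete. The hard instances use $O(\log n)$ digits per number. Their prediction is within $0.1$ of $\pm1$, and the same holds, with the same sign, in exact arithmetic.*

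Unless $\mathrm{NC}=\mathrm P$, no algorithm with polynomial work and polylogarithmic depth can even approximate the prediction to within $1/2$. Vector outputs are no easier, because extra output rows with zero initial weights and zero labels stay zero.

**Corollary 2.** *Let $\sigma$ be $C^2$ near $0$, with $\sigma(0)=0$ and $\kappa=\sigma'(0)\ne0$. Train the network $u^T\sigma(Wx)$ on the data of Theorem 1 with labels multiplied by $\kappa\gamma^2$, initial weights multiplied by $\gamma$, and learning rate $\eta/(\kappa\gamma)^2$. There is $C'=C'(B,\sigma)$ such that, if $0<\gamma\le\eta^2/(C'n^3)$, then after each block*

$$\big|u^T\sigma(We_i)/(\kappa\gamma^2)-b_i\big|\le0.2\qquad(i=1,\dots,n).$$

### 4.1 Complexity across Devices

Let $k$ devices hold consecutive chunks of the sequence. The initial weights and the query are public. In each round, all devices broadcast a message, and the answer is read from the broadcasts. Local computation and shared randomness are free.

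**Corollary 3.** *Fix the width and a sufficiently small $\eta$. Let $k\ge4$, and let $N\ge4$ be a power of two. There is a family of instances with $O(\log N)$ weights and chunks of length $O(N\log^2N)$ with the following property. Any protocol that uses at most $k/4$ rounds and finds the sign of the prediction with probability at least $2/3$ must broadcast $\Omega(N/k)-O(k\log N)$ bits in the worst case.*

Passing the weights from each device to the next solves these instances in $k$ rounds, with $\mathrm{polylog}\,N$ bits per round. A parallel scan first summarizes each chunk independently, so it yields a one-round protocol. Its summaries must therefore be exponentially long in the number of weights, even if they are approximate and randomized.

### 4.2 Complexity at Small Learning Rates

Small steps change the weights slowly, which permits some parallelism. The next theorem measures how much. Call an instance **$B$-bounded** if its inputs and query have norm at most $1$, its labels satisfy $|y|\le B$, and its exact trajectory satisfies $\|u\|^2+\|W\|_F^2\le B^2$.

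**Theorem 2.** *There are absolute constants $\eta_0,C>0$ such that the following holds for every rational $0<\eta\le\eta_0$.*

*1. (**Parallel Algorithm**) Fix $B$. For $B$-bounded instances with $T$ examples and bit length $M$, the exact prediction can be approximated to within $1/2$ by uniform circuits of polynomial size and depth $(1+\eta T)\,\mathrm{polylog}\,M$.*

*2. (**Matching Simulation**) Every NAND circuit with $S\ge2$ gates, together with its input, can be translated gate by gate into a $C$-bounded instance of width one with $\eta T\le CS\log S$. The exact prediction has absolute value at least $1$, and its sign is the output of the circuit.*

Improving the depth in part 1 to $(1+\eta T)^{1-\delta}\,\mathrm{polylog}\,M$ would therefore evaluate every circuit of size $S$ in depth $S^{1-\delta}\,\mathrm{polylog}\,S$ with polynomial work. A factor of about $1/\eta$ in parallel time can be saved, and any further polynomial saving would speed up computation in general.

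Part 2 needs different gates from Theorem 1, because shrinking $PQ$ takes order $\eta^{-2}$ steps. The faster gates nearly conserve the imbalance between the layers, and they store it in one extra column.

## 5 Conclusion

A hidden linear layer adds no functions to a linear model, but it makes the training dynamics a universal computer that corrects its own errors. The parallel guarantees of the delta rule therefore do not extend to two layers.

The results have limits. They are worst-case statements about ordered data. They do not cover independently sampled examples, and they leave room for methods that are fast on typical sequences. The depth lower bounds are conditional, unlike the communication bound. The extension to smooth activations uses small weights and a correspondingly rescaled learning rate, and we do not treat normalization layers.

## References

- E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
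- A. Behrouz, P. Zhong, and V. Mirrokni. Titans: Learning to memorize at test time. arXiv:2501.00663, 2025.
- P. Beneventano and B. Woodworth. Gradient descent converges linearly to flatter minima than gradient flow in shallow linear networks. 2025.
- G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. COLT, 2019.
- R. E. Ladner. The circuit value problem is log space complete for P. SIGACT News, 1975.
- S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.
- Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. ICLR, 2024.
- N. Loo, N. Tumma, T. K. Rusch, M. Lechner, A. Amini, and D. Rus. ParaTTT: Parallelizing test-time training layers with deep memories. arXiv:2610.38255, 2026.
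- W. Merrill et al. Why are linear RNNs more parallelizable? Preprint, 2026.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.
- A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- I. Schlag, K. Irie, and J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.
- A. Shih, S. Belkhale, S. Ermon, D. Sadigh, and N. Anari. Parallel sampling of diffusion models. NeurIPS, 2023.
- H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. Journal of Computer and System Sciences, 1995.
- Y. Sun et al. Learning to (learn at test time): RNNs with expressive hidden states. arXiv:2407.04620, 2024.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.
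- Y. Xu and L. Ziyin. Three mechanisms of feature learning in a linear network. ICLR, 2025.
- S. Yang, B. Wang, Y. Zhang, Y. Shen, and Y. Kim. Parallelizing linear transformers with the delta rule over sequence length. NeurIPS, 2024.
- A. Yehudayoff. Pointer chasing via triangular discrimination. Combinatorics, Probability and Computing, 2020.

## A Additional Related Work

Recurrent networks with suitable activations and designed transition weights simulate Turing machines (Siegelmann and Sontag, 1995). Merrill et al. (2026) use complexity classes to explain why such networks are harder to parallelize than linear recurrences. In our setting the transition is fixed by (1), and only the data can be chosen.

Fixed-point iteration is a standard way to parallelize a recurrence (Shih et al., 2023; Lim et al., 2024). Part 1 of Theorem 2 is the classical Picard estimate, and the new content of that theorem is part 2.

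The Erase operation is a deterministic form of the shrinkage caused by label noise (Blanc et al., 2020). Repeated restoration of signals goes back to von Neumann (1956). Liang and Montúfar (2025) show that linear networks are chaotic at large learning rates. That unpredictability comes from sensitivity to the initialization, whereas our hard instances are insensitive to it.

## B Theoretical Concerns

In B.1–B.3, the constants in $O(\cdot)$ depend only on $B$. In particular, they do not depend on the width.

### B.1 Proof of Proposition 1

Equation (1) gives $u'=u-\rho w$ and $w'=w-\rho u$, and it changes $W$ only along $x$. Adding and subtracting gives (2), and (3) follows.

Initially $|m|\le B^2$ and $4PQ\le s^2\le B^4$. Suppose that at some step $|m|\le2B^2$ and $4PQ\le2B^4$. Then $s\le3B^2$ and $|\rho|\le3\eta B^2\le1/4$. By (3),

$$m'-y=(m-y)\big(1-\eta(2s-\rho m)\big).$$

Since $|m|\le s$, we have $2s-\rho m\in[s,3s]$. Also $3\eta s\le3/4$. This proves (4) at that step.

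Hence $m'$ lies between $m$ and $y$, and $P'Q'\le PQ$. An exact step increases neither $\max(|m|,B^2)$ nor $PQ$. A perturbation moves $u$ by at most $\zeta$ and $w$ by at most $\sqrt3\zeta$, so it increases these quantities by $O(\zeta)$. The assumed bounds therefore persist by induction. ∎

### B.2 Proof of Proposition 2

Proposition 1 applies throughout. Put $E=e^{-\eta^2L/25}+\zeta L$. By taking $C$ large, we can make $E/\epsilon^2$ smaller than any given constant.

Consider a pair of steps with alternating labels. The labels differ by at least $1/2$, while $m$ changes by $O(\eta+\zeta)\le1/10$ between the steps. One of the two residuals therefore has absolute value at least $1/5$. By (3), the pair multiplies $PQ$ by at most $1-\eta^2/25$, up to an additive $O(\zeta)$. After $j\le L$ pairs,

$$PQ=O\big(e^{-\eta^2j/25}+\zeta L\big).\tag{7}$$

**Erase.** Let subscripts $1,2,3$ denote the states before, between and after two exact steps with labels $1,-1$. By (3),

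$$s_3=s_1+\eta^2(m_1-1)^2s_1+\eta^2(m_2+1)^2s_2-2\eta(m_1^2+m_2^2)-2\eta(m_2-m_1).$$

We have $|m_i|\le s_i$, $s_2=s_1(1+O(\eta))$ and $m_2-m_1=2\eta s_1+O(\eta s_1^2+\eta^2s_1)$. Thus

$$s_3\le(1-2\eta^2)s_1-2\eta m_1^2+O(\eta^2s_1^2+\eta^3s_1).$$

Substitute $s_1^2=m_1^2+4P_1Q_1$. For small $\eta$, the term $-2\eta m_1^2$ absorbs $O(\eta^2m_1^2)$. Including the perturbations, we obtain

$$s_3\le(1-\eta^2)s_1+O(\eta^2P_1Q_1+\zeta).$$

Iterating over $L$ pairs and using (7) gives $s=O(E)$. Since $\|u\|^2+\|w\|^2=2s$, part 1 follows.

**Norm.** All labels are at least $1/2$. If $m\le y$, then $\rho\le0$ and $P'\ge P$. If $m>y$, then (4) gives $P'\ge m'\ge1/2$. Initially $P\ge1/(4B^2)$, so throughout the operation

$$P\ge1/(4B^2)-O(\zeta L)\ge1/(8B^2).$$

By (7), $Q=O(E)$ after the alternating phase. This bound persists because exact steps do not increase $PQ$. In the last $L$ steps, (4) and $s\ge P$ give

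$$|m-1|=O\big(e^{-\eta L/(8B^2)}+\zeta L\big)=O(E).$$

Hence $P=m+Q=1+O(E)$. Exact steps preserve the direction of $p$, and the perturbations turn it by $O(\zeta L)$ in total. So $u=p+q$ and $w=p-q$ end within $O(\sqrt E)$ of the initial value of $\mathsf N(p)$. ∎

### B.3 Proof of Theorem 1

Apply Proposition 2 with $8B$ in place of $B$ and with $\epsilon=c/n$, where $c>0$ is a small constant chosen below. Then $L=O(\eta^{-2}\log n)$. The hypothesis on $\zeta$ implies that of Proposition 2 once $C$ is large.

Three of the work columns are scratch columns, with basis vectors $g_1,g_2,g_3$. The other two hold $h_+$ and $h_-$.

**Instructions.** Take $k\le3$ source indices $i_1,\dots,i_k$ and a target index $l$, none of them scratch. Repetitions are allowed. For a unit vector $\lambda\in\mathbb R^k$, an *instruction* consists of two stages:

1. For $a=1,\dots,k$, run $\mathrm{Erase}(g_a)$, $\mathrm{Norm}(e_{i_a})$, $\mathrm{Norm}(g_a)$.
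2. Run $\mathrm{Erase}(e_l)$, $\mathrm{Norm}(\sum_a\lambda_ag_a)$, $\mathrm{Norm}(e_l)$.

Suppose that $u$ and all columns have norm at most $5B$, that the sources have norm at least $1/(2B)$, and that

$$Z=\sum_a\lambda_a\mathsf N(w_{i_a})\quad\text{satisfies}\quad\|Z\|\ge1/4.$$

The following statements then hold up to $O(\epsilon)$, by Proposition 2 and because $\mathsf N$ is Lipschitz away from zero.

In stage 1, the first operation clears $u$ and scratch column $a$. The second normalizes the source and loads it into $u$. The third copies it into the scratch column. In stage 2, the first operation clears $u$ and $w_l$. The second loads $\mathsf N(Z)$ into $u$, and the third copies it into $w_l$.

Thus the instruction sets $w_l=\mathsf N(Z)+O(\epsilon)$. Every source other than the target is normalized, up to $O(\epsilon)$. Untouched columns move only through perturbations, by $O(\zeta L)=O(\epsilon)$. The scratch columns that were used end with norm at most $2+\sqrt3+O(\epsilon)<4$. In particular, every operation starts within the bound $8B$.

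**Prefix and blocks.** The prefix runs the instruction $w_i\leftarrow\mathsf N(w_0)$ for $i=1,\dots,n$. Columns that it has not yet touched move by $O(n\epsilon)$, so the hypotheses above hold for small $c$.

To *repair* column $i$, run three instructions, with the coefficient vectors scaled to unit length:

$$h_+\leftarrow\mathsf N(2w_0+w_i),\qquad h_-\leftarrow\mathsf N(2w_0-w_i),\qquad w_i\leftarrow\mathsf N(4w_i-3h_++3h_-).$$

The block for the $t$-th gate $b_l\leftarrow\mathrm{NAND}(b_i,b_j)$ does the following:

1. Run the instruction $w_l\leftarrow\mathsf N(w_0-w_i-w_j)$.
2. Repair column $l$, and then repair column $1+(t\bmod n)$.
3. Run $\mathrm{Erase}(g_1)$ and $\mathrm{Norm}(e_0)$.

Every block has the same length, which is $O(L)$.

**Errors.** Define the defect of bit $i$ by $D_i=\|\mathsf N(w_i)-b_i\mathsf N(w_0)\|$, using the current reference column. Let $\delta\le0.05$ be a small constant. We claim that between blocks,

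$$D_i\le\delta\quad(1\le i\le n),\qquad\big|\|w_i\|-1\big|=O(n\epsilon)\quad(0\le i\le n).\tag{8}$$

After the prefix, both quantities are $O(n\epsilon)$. For the special initialization in the theorem they vanish.

Assume (8) at the start of a block. With zero defects, the vectors $Z$ in the block would have norm at least $1/\sqrt5$. They therefore have norm at least $1/4$ when $\delta$ and $\epsilon$ are small.

By (5), the gate leaves $D_l=O(\delta+\epsilon)$, measured against the new bit. By (6), each of the two repairs leaves its column with defect $O(\delta^2+\epsilon)$ and norm $1+O(\epsilon)$. Choose $\delta$, and then $c$, so that this defect is at most $\delta/2$.

Apart from these assignments, a block changes the direction of each data column and of $w_0$ by $O(\epsilon)$. It increases the distance of their norms from $1$ by at most $O(\epsilon)$. Every data column is repaired at least once in any $n$ consecutive blocks, and $w_0$ is normalized in every block. Hence $D_i\le\delta/2+O(n\epsilon)\le\delta$ for small $c$, and (8) persists.

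Every work column is rewritten in each block, so the work columns also stay within the required bounds. Proposition 1 bounds all weights in the middle of an operation.

At the end of a block, $u=\mathsf N(w_0)+O(\epsilon)$. Therefore $|u^Tw_i-b_i|\le\delta+O(n\epsilon)\le0.1$. ∎

### B.4 Proofs of the Corollaries

**Corollary 1.** Direct simulation places One-Pass in P and Many-Pass in PSPACE.

For hardness, use the special initialization of Theorem 1, with all columns equal to a standard basis vector. Round the nonzero input entries to $O(\log n)$ digits. While the weights are bounded, this rounding and the rounding of the weights perturb each step by at most $\zeta$. The theorem in turn keeps the weights bounded. By induction on the steps, both the rounded and the exact computation on these inputs are $\zeta$-runs.

Evaluating a Boolean circuit on a given input is P-complete under logarithmic-space reductions (Ladner, 1975). Write the circuit as a program with one bit per input and gate, producing false inputs as $\mathrm{NAND}(+1,+1)$. The blocks can be printed in logarithmic space. The query is the basis vector of the output bit.

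For Many-Pass, take a polynomial-space machine whose halting configurations are fixed points. Encode its configurations so that the initial one is the all-true string. A program of polynomial size computes the next configuration into work bits, copies it back, and records in one bit whether it is accepting. Pad the program with dummy gates to a multiple of $n$ gates. Its data can then be repeated verbatim, and each pass performs one step of the machine. The number of configurations bounds the number of passes needed, and it has polynomially many binary digits. ∎

**Corollary 2.** Write $u=\gamma\tilde u$ and $W=\gamma\tilde W$. For vectors $z$ of bounded norm, Taylor's theorem gives

$$\|\sigma(\gamma z)/(\kappa\gamma)-z\|=O(\gamma),\qquad\|\sigma'(\gamma z)/\kappa-1\|_\infty=O(\gamma),$$

uniformly in the width. With the stated scaling, one step on $(\tilde u,\tilde W)$ therefore equals (1) up to $O(\gamma)$ in $\tilde u$ and in each column. By the same induction as above, the rescaled trajectory is a $\zeta$-run. The rescaled prediction differs from $\tilde u^T\tilde We_i$ by $O(\gamma)$. ∎

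**Corollary 3.** We use the pointer-chasing bound of Yehudayoff (2020), which sharpens that of Nisan and Wigderson (1993):

> Alice and Bob hold functions $F_A,F_B:[N]\to[N]$. Starting from a fixed $z_0$, let $z_j=F_A(z_{j-1})$ for odd $j$ and $z_j=F_B(z_{j-1})$ for even $j$. Every randomized protocol with at most $k-2$ messages that computes the parity of $z_k$ with error at most $1/3$ communicates $\Omega(N/k)-O(k\log N)$ bits.

Any $F:[N]\to[N]$ can be applied to a stored pointer by $O(N\log N)$ gates on $O(\log N)$ bits. First clear an output register. For each $a\in[N]$, test whether the pointer equals $a$, and OR the result into the positions where $F(a)$ has a one. Finally, copy the output register back. Pad all these programs to a common length.

Give the odd devices the data for $F_A$ and the even devices the data for $F_B$. Start from the special initialization and query the parity bit of the pointer. Alice and Bob simulate each round with two messages. A protocol with at most $k/4$ rounds thus gives one with at most $k/2\le k-2$ messages, and the bound applies. ∎

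### B.5 Proof of Theorem 2

**Part 1.** Let $\theta$ collect all the weights, and let $G_j(\theta)$ be the gradient on example $j$. On the ball of radius $B+1$, each $G_j$ is $\Lambda$-Lipschitz, where $\Lambda$ depends only on $B$. Let $\Pi$ be the projection onto the ball of radius $B$. Starting from $\theta_t^{(0)}=0$, compute for all $t\le T$ simultaneously

$$\theta_t^{(k+1)}=\Pi\Big(\theta_0-\eta\sum_{j<t}G_j\big(\theta_j^{(k)}\big)\Big).$$

The exact trajectory is a fixed point of this iteration. Induction on $k$ gives

$$\big\|\theta_t^{(k)}-\theta_t\big\|\le B(\Lambda\eta)^k\binom tk\le B\Big(\frac{e\Lambda\eta T}{k}\Big)^k.$$

So $O(1+\eta T)$ iterations give any fixed accuracy. An arithmetic error of size $\xi$ in each iterate adds at most $\xi e^{\Lambda\eta T}$ to this bound. Hence $O(\eta T+\log M)$ digits suffice. Each iteration consists of arithmetic, square roots and iterated sums, and has polynomial size and polylogarithmic depth.

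**Part 2.** Here $d=1$, and all constants are absolute. To *train on $(x,y)$ for time $K$* means to present this example $\lceil K/\eta\rceil$ times. Each such stage below starts with $|u|,|Wx|\le10$ and has $|y|\le20$, so Proposition 1 applies.

Put $w=Wx$ and $I=w^2-u^2=-4pq$. We need three facts about a stage.

(a) The signs of $p$ and $q$ are preserved. So whichever of $u,w$ is strictly larger in absolute value remains so, and it keeps its sign.

(b) The value $|I|$ does not increase, and it changes by $O(\eta)$ in total. Indeed, let $r=m-y$. Since $|I|\le2s$, equations (2) and (4) give

$$|I|-|I'|=\rho^2|I|\le2\eta^2r^2s\le2\eta\,(r^2-r'^2),$$

and the right side telescopes. The total imbalance $\Delta=\|W\|^2-u^2$ changes by the same amount as $I$.

(c) If initially $|I|\ge0.01$, then (b) keeps $s$ bounded below. By (4), the residual keeps its sign. After time $K\ge1$ it has been multiplied by a factor between $e^{-C_1K}$ and $e^{-c_1K}$, for constants $C_1,c_1>0$.

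*Layout.* Use one cell of $W$ for each circuit input that is read, one for each gate, and two for the constant true. Replace $\mathrm{NAND}(b,b)$ by the NAND of $b$ and the second true cell. Every gate then reads two distinct cells, neither of which is the first true cell.

Let $n=O(S)$ be the number of cells, and put $\epsilon=1/(100n)$. Add a reservoir $w_0$ and a spare weight. Initially $u=0$ and $w_0=4$. The input and constant cells equal $b_i\epsilon$, and all other weights are zero.

For a constant $a\ge1$ fixed below, we maintain the following between gates:

- Every cell that holds a value has the correct sign and magnitude in $[\epsilon^a,\epsilon]$. The other cells are zero.
- $w_0>0$, $|u|\le5$ and $\Delta\in[15,17]$.
- The spare weight has magnitude at most $0.01$.

During a gate, the squares of the entries of $W$ other than $w_0$ will sum to at most $8$. By (b), we then have

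$$6\le w_0^2-u^2\le18.\tag{9}$$

To *drain*, train on $(e_0,0)$ for time $O(a\log(1/\epsilon))$. By (a), (c) and (9), this leaves $w_0>0$ and $|u|\le\epsilon^a/2$.

*A gate.* Let $i,j$ be the inputs, $k$ the first true cell, and $l$ the target. Every training time below is fixed in advance, long enough for the stated conclusion.

1. **Amplify.** For each of the cells $i,j,k$, drain and then train on its basis vector with label $1$. By (a), the cell keeps its sign. Initially $|p|\ge\epsilon^a/4$, and $|p|$ grows by a factor of at least $1+\eta/2$ per step while $m\le1/2$. Since $p$ is bounded, $m$ exceeds $1/2$ within time $O(a\log(1/\epsilon))$. From then on $s\ge1/2$, so a further constant time gives $m\in[0.999,1]$. Since $|I|\le\epsilon^2$, the cell ends with magnitude in $[0.99,1.01]$.

2. **Decide.** Drain, and let $x=(e_k-2e_i-2e_j)/3$. Then $Wx$ has sign $\mathrm{NAND}(b_i,b_j)$ and magnitude in $[0.31,1.69]$. Train on $(x,1/4)$ for a constant time, so that $m\in[0.24,0.25]$. By (a), $u$ now has the sign of the NAND, and $u^2\le m\le1/4$. By (b), $|Wx|$ has changed by at most $0.51$. Hence $|u|\ge0.1$. Each of the three cells has changed by at most $0.34$, so it keeps its sign and has magnitude in $[0.65,1.35]$.

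3. **Write.** Train on $(e_l,1)$ for a constant time, so that $m\in[0.99,1]$. By (a), $w_l$ takes the sign of $u$, and $w_l^2\le m\le1$. By (b), $u^2\le w_l^2+1/4$. Hence $|w_l|\in[0.65,1]$.

4. **Raise.** Train on $(e_0,20)$ for a constant time, so that $m\in[19,20]$. By (a), $u>0$ and $u^2\le20$. By (9), $u^2(u^2+18)\ge361$, so $u^2\ge12$.

5. **Shrink.** Train on each of $e_i,e_j,e_k,e_l$ with label $0$ for time $A\log(1/\epsilon)$. The squares of these four cells sum to at most $8$. So (b) gives $u^2-w^2\ge3$ in all four stages. By (a) and (c), each cell keeps its sign. For a large constant $A$ it ends with magnitude at most $\epsilon$. The lower bound in (c) gives magnitude at least $\epsilon^a$, for a constant $a$ that depends only on $A$.

The constants are chosen in the order $A$, then $a$, then the times for draining and amplifying. The magnitudes in stages 1–3 verify the bound of $8$ used for (9). Each gate takes $O(\eta^{-1}\log S)$ steps and changes $\Delta$ by $O(\eta)$.

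*Resetting the imbalance.* For a small constant $c_2$, a sequence of $\lfloor c_2/\eta\rfloor\ge1$ gates changes $\Delta$ by at most $1/2$. After each such sequence, drain, run $\mathrm{Norm}(e_0)$ with labels multiplied by $16$, and run Erase on the spare weight. Use accuracy $10^{-3}$ in both operations.

The substitution $(u,w,y,\eta)\mapsto(u/4,w/4,y/16,16\eta)$ preserves (1). Proposition 2 therefore leaves $w_0$ within $0.004$ of $4$, and leaves $u$ and the spare weight within $0.001$ of $0$. The cells are untouched. So $|\Delta-16|\le0.1$, and the invariant holds for the next sequence of gates.

A reset takes $O(\eta^{-2})$ steps, which is $O(\eta^{-1})$ per preceding gate. In total, $T=O(\eta^{-1}S\log S)$, and the Euclidean norm of all the weights stays bounded by an absolute constant.

Finally, stop after stage 4 of the output gate and query $e_l$. At that point $u\ge\sqrt{12}$ and $|w_l|\ge0.65$. The prediction $uw_l$ has absolute value at least $1$, and its sign is the output of the circuit. ∎
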